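\documentclass[10pt, a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=2cm]{geometry}
\usepackage{amssymb,amsmath,amsthm,enumerate,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{fact}[thm]{Fact}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}

\newcommand{\EL}{\ensuremath{\mathcal{EL}}}
\newcommand{\ELbot}{\ensuremath{\mathcal{EL}_\bot}}
\newcommand{\ELneg}{\ensuremath{\mathcal{EL}^{(\neg)}}}
\newcommand{\SEL}{\ensuremath{\mathcal{SEL}}}
\newcommand{\ExpTime}{\textup{\textsc{ExpTime}}}
\newcommand{\NP}{\textup{\textsc{NP}}}
\newcommand{\PT}{\textup{\textsc{P}}}
\newcommand{\poly}{\textup{/poly}}
\newcommand{\Sign}{\mathrm{Sign}}
\newcommand{\sub}{\mathrm{sub}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
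\newcommand{\cF}{\mathcal{F}}
\newcommand{\Ocorr}{\cO_{\textit{corr}}}
\newcommand{\Otr}{\cO_{\textit{tr}}}
\newcommand{\Ored}{\cO_{\textit{red}}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}

\title{Which numbers make Statistical \EL{} hard?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We classify the consistency problem for Statistical \EL{} over every finite set of real intervals, with concept inclusions always allowed.
Take disjointness axioms and statements ``at least a fraction $p$ of $D$ is $C$'', for one fixed $p\in(0,1)$.
If elements are counted, consistency is \ExpTime-complete for rational $p$.
If they carry real weights, it is \ExpTime-complete for algebraic $p$.
For every other $p$ it is \NP-hard but in \NP\poly, so it is not \ExpTime-hard unless the polynomial hierarchy collapses. For $1/e$, $\pi/4$ and $\ln 2$ it is \NP-complete.
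We also show that the logic with arbitrary rational intervals becomes \NP-complete when all lower bounds other than $0$ and $1$ are strict.
\end{abstract}

\section{Introduction}

The description logic \EL{} is a popular ontology language because it admits reasoning in polynomial time~\cite{BBL05}.
Pe\~naloza and Potyka~\cite{PP17} extended it with conditionals, which confine the proportion of $C$s among $D$s to a rational interval, and proved the resulting Statistical \EL{} \NP-hard.
Bednarczyk~\cite{Bed21} showed that it is \ExpTime-complete, and that the numbers $0$, $0.5$ and $1$ suffice for the lower bound.
Both reductions rest on the observation that two disjoint concepts, each containing half of the domain, complement each other.
This argument breaks as soon as $0.5$ is moved slightly. Which other numbers can take its place?

In this note we answer the question for every finite set of intervals.
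We treat the original semantics, where elements are counted, and the weighted semantics in the style of Halpern's type~1 probabilities~\cite{Hal90}.
They agree on rational intervals but not in general.
Table~\ref{tab:one} gives the answer for one threshold.
With several thresholds, and provided that disjointness is expressible, the weighted problem is \ExpTime-hard if the thresholds satisfy a polynomial equation whose partial derivatives have suitable signs. Otherwise it is in \NP\poly.
One consequence involves no irrational numbers: replacing ``at least'' by ``more than'' takes the whole of Statistical \EL{} from \ExpTime{} down to \NP, even though inclusions, disjointness and non-strict upper bounds remain available.

\begin{table}[!htb]
\centering
\caption{Consistency for \EL{} with disjointness and one threshold $p\in(0,1)$.\label{tab:one}}
\begin{tabular}{@{}llll@{}}
\hline
$p$ & at least $p$, counting & at least $p$, weighted & more than $p$, both\\ \hline
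rational & \ExpTime-complete & \ExpTime-complete & \NP-complete\\
irrational algebraic & \NP-complete & \ExpTime-complete & \NP-complete\\
$1/e$, $\pi/4$, $\ln 2$ & \NP-complete & \NP-complete & \NP-complete\\
any transcendental & \NP-hard, in \NP\poly & \NP-hard, in \NP\poly & \NP-hard, in \NP\poly\\ \hline
\end{tabular}
\end{table}

The closest work that we know of, besides~\cite{PP17,Bed21}, concerns \EL{} with \emph{subjective} probabilities. There every probability value other than $0$ and $1$ gives \ExpTime-hardness over general TBoxes~\cite{GJLS11}.
Complexity that depends on a threshold and its strictness is known for the satisfaction probability of $k$-CNF formulae~\cite{AW21,Tan22}.
Our use of $\Q$-linear maps on the reals is borrowed from the theory of rectangle tilings, which goes back to Dehn~\cite{Deh03} and in which algebraicity also appears as an obstruction~\cite{FR94,LSz95}.

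\section{Preliminaries}

We follow the notation of~\cite{BHLS17}.
\EL{} \emph{concepts} are built from $\top$ and concept names using $C\sqcap D$ and $\exists r.C$.
All \emph{interpretations} $\I$ have a finite non-empty domain $\Delta^\I$.
A \emph{general concept inclusion} (GCI) $C\sqsubseteq D$ holds in $\I$ if $C^\I\subseteq D^\I$.
The logic \ELbot{} adds the empty concept $\bot$, and \ELneg{} adds negated concept names.
Both have the finite model property. We use the following results of~\cite{BBL05}; see also~\cite[Section~2.1]{Bed21}.

\begin{proposition}\label{prop:known}
Entailment of GCIs from finite sets of GCIs in \ELbot{} is in \PT. Consistency of finite sets of GCIs in \ELneg{} is \ExpTime-hard.
\end{proposition}

\subsection{Statistical \EL{} over a set of intervals}

A \emph{conditional} has the form $(C\mid D)K$, where $C,D$ are \EL{} concepts and $K\subseteq[0,1]$ is a non-empty interval. Each endpoint of $K$ is a real number that may or may not belong to $K$.
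A \emph{weighted interpretation} $(\I,\mu)$ gives each $d\in\Delta^\I$ a real weight $\mu(d)>0$. We write $\mu(C)$ for the total weight of $C^\I$.
The conditional holds if $D^\I=\emptyset$ or if its \emph{ratio} $\mu(C\sqcap D)/\mu(D)$ lies in $K$.
A \emph{counting model} is a weighted model in which all weights are $1$. This is the semantics of~\cite{PP17,Bed21}.

For a fixed finite set $\cS$ of intervals, an $\SEL(\cS)$ \emph{ontology} $\cO$ is a finite set of \EL{} GCIs and of conditionals with intervals from $\cS$.
The \emph{weighted} and \emph{counting consistency problems} ask whether $\cO$ has a model of the respective kind.
If some $K\in\cS$ omits $1$, then $(C\mid C)K$ says that $C$ is empty, and we write it as $C\sqsubseteq\bot$.
The set $\sub(\cO)$ consists of $\top$, all subconcepts occurring in $\cO$, and $C\sqcap D$ for each conditional $(C\mid D)K$ of $\cO$.

When $D^\I\neq\emptyset$, a conditional with endpoints $k\le l$ amounts to the homogeneous linear inequalities
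\begin{equation}\label{eq:lin}
\mu(C\sqcap D)-k\,\mu(D)\ge0,\qquad l\,\mu(D)-\mu(C\sqcap D)\ge0,
\end{equation}
each of which is strict if the corresponding endpoint is not in $K$.

We shall need the following variant of the canonical model of \EL.
Let $\cF$ be a family of non-empty subsets of $\Delta^\I$. The interpretation $\I_\cF$ has domain $\cF$. We put $X\in A^{\I_\cF}$ iff $X\subseteq A^\I$, and $(X,Y)\in r^{\I_\cF}$ iff every element of $X$ has an $r$-successor in $Y$.

\begin{fact}\label{fact:subsets}
Let $\Gamma$ be a set of concepts that contains $\top$ and is closed under subconcepts. Suppose that $\cF$ contains every non-empty $C^\I$ with $C\in\Gamma$.
Then $X\in C^{\I_\cF}$ iff $X\subseteq C^\I$, for all $C\in\Gamma$ and $X\in\cF$.
Hence $\I$ and $\I_\cF$ agree on emptiness of, and inclusions between, concepts from $\Gamma$.
\end{fact}
\begin{proof}
Use induction on $C$. If $X\subseteq(\exists r.D)^\I$, then $D^\I\in\cF$ is the required successor of $X$. The other steps are immediate.
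For the last claim, note that a non-empty $C^\I$ is itself an element of $C^{\I_\cF}$.
\end{proof}

\subsection{Computing with the endpoints}

The problem $\Sign(\cS)$ takes an integer polynomial with one variable for each endpoint of $\cS$, with exponents in unary and coefficients in binary. It asks for the sign of the value at the endpoints.
Some access to the endpoints is unavoidable. Indeed, for $0<a<b$, an ontology can say that $b$ concepts each cover at least a fraction $p$ of the domain while no $a+1$ of them intersect. It is consistent iff $p\le a/b$.

\begin{lemma}\label{lem:sign}
$\Sign(\cS)$ is always in \PT\poly. It is in \PT{} if all endpoints are algebraic, and also if all of them lie in $\Q(\xi)$ for one $\xi\in\{e,\pi,\ln2\}$.
\end{lemma}
\begin{proof}
The first claim is a special case of a theorem of Koiran~\cite{Koi97}; we recall an argument.
A query of length $N$ asks for the sign of $\langle a,y\rangle$. Here $y$ lists the values of the polynomially many monomials of degree at most $N$ in each variable, and $a$ is an integer vector with entries bounded by $2^N$.
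For every such $a$, require $\langle a,z\rangle$ to be $\ge1$, $=0$ or $\le-1$ according to the sign of $\langle a,y\rangle$.
A multiple of $y$ solves this system. By Cramer's rule it also has a rational solution $z$ of size polynomial in $N$~\cite[Chapter~10]{Sch86}, which serves as the advice.

For algebraic endpoints we compute in a fixed real number field.
In the last case, clearing denominators leaves us with the sign of $R(\xi)$ for some $R\in\Z[x]$.
Suppose that $R\ne0$ has degree at most $d\geq 1$ and that the absolute values of its coefficients sum to at most $L\ge3$. Then $|R(\xi)|\ge\exp(-2\cdot10^6d^2(\log L+d^2))$ by~\cite[Theorems~2--4]{NW96}.
So polynomially many digits of $\xi$ suffice, and they are computable in polynomial time.
\end{proof}

\begin{fact}\label{fact:lp}
Consider $N$ homogeneous linear inequalities, strict or not, in any number of non-negative unknowns. Let each coefficient be $0$, $\pm1$, $\pm k$ or $\pm(1-k)$ for an endpoint $k$ of $\cS$.
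If there is a solution, then there is one with at most $N$ non-zero entries, each of which is the value at the endpoints of an integer polynomial of size polynomial in $N$.
\end{fact}
\begin{proof}
Replace $>0$ by $\ge1$, add slack variables, take a basic feasible solution, and multiply it by the absolute value of the determinant of the basis.
Up to sign, every non-zero entry is now a determinant of order $N$. This is a polynomial in a fixed number of endpoints, of degree at most $N$ and with coefficients bounded by $2^NN!$.
\end{proof}

\section{Main result}

A \emph{lower threshold} of $\cS$ is a number in $(0,1)$ that is the minimum of an interval from $\cS$. \emph{Upper thresholds} are defined likewise from maxima. Endpoints that do not belong to their interval contribute nothing.
List the thresholds as $p=(p_1,\dots,p_m)$, with the sign $\sigma_i=+1$ for lower and $\sigma_i=-1$ for upper ones. A number that plays both roles is listed twice.

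We call $\cS$ \emph{rigid} if there are a set $H\subseteq\{1,\dots,m\}$, containing the index of at least one lower threshold, and a polynomial $P\in\Q[x_i:i\in H]$ such that
\[
P(p)=0\qquad\text{and}\qquad \sigma_i\,\frac{\partial P}{\partial x_i}(p)>0\quad\text{for all }i\in H.
\]
Informally, one cannot make all these bounds more demanding without breaking an algebraic relation between them.

\begin{thm}\label{thm:main}
Let $\cS$ be a finite set of intervals. If all of them contain $1$, then every $\SEL(\cS)$ ontology is consistent. Otherwise the weighted consistency problem for $\SEL(\cS)$ behaves as follows.
\begin{enumerate}[(i)]
\item If no interval has its infimum in $(0,1)$, it is \PT-complete.
\item If some interval has its infimum in $(0,1)$ and $\cS$ is not rigid, it is \NP-hard and belongs to $\NP^{\Sign(\cS)}\subseteq\NP\poly$.
\item If $\cS$ is rigid, it is \ExpTime-hard, and it is decidable in exponential time with queries of polynomial length to $\Sign(\cS)$.
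\end{enumerate}
In particular, if $\Sign(\cS)\in\PT$, the problem is \NP-complete in (ii) and \ExpTime-complete in (iii).
\end{thm}

\begin{thm}\label{thm:count}
Suppose that every interval in $\cS$ contains a rational number. Then Theorem~\ref{thm:main} holds for counting consistency, with ``$\cS$ is rigid'' replaced by ``$\cS$ has a rational lower threshold''.
\end{thm}

\begin{thm}\label{thm:strict}
Consider ontologies whose intervals have rational endpoints, written in binary in the input, and in which no interval has a minimum in $(0,1)$. Their consistency problem is \NP-complete under both semantics.
\end{thm}

The assumption in Theorem~\ref{thm:count} only excludes single irrational points, which under counting merely express emptiness.
An \ExpTime-hard problem in \NP\poly{} would put co\NP{} inside \NP\poly{} and collapse the polynomial hierarchy~\cite{Yap83}. Barring such a collapse, our criteria for \ExpTime-hardness are therefore exact.
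The set $\{[p,1],[0,0]\}$ is rigid iff $p$ is algebraic, since a minimal polynomial has simple roots. Together with Lemma~\ref{lem:sign}, this gives Table~\ref{tab:one}.

If all intervals contain $1$, a single element that belongs to all concept names and has a loop in every role is a counting model.
From now on we assume that some interval omits $1$, so that $\bot$ is available.

\subsection{The tractable case}

\begin{lemma}\label{lem:P}
In case (i), weighted consistency is \PT-complete.
\end{lemma}
\begin{proof}
Hardness is inherited from propositional Horn satisfiability.
For the upper bound we build a set $\cT$ of \ELbot{} GCIs, starting with those of $\cO$.
For each conditional $(C\mid D)K$ we add $D\sqsubseteq C$ if $K=\{1\}$, and $C\sqcap D\sqsubseteq\bot$ if $K=\{0\}$.
All other conditionals have $\inf K=0<\sup K$. For these we add $D\sqsubseteq\exists s.(C\sqcap D)$ if $0\notin K$, where $s$ is a fresh role name.
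Then, until nothing changes, we add $D\sqsubseteq\bot$ whenever $1\notin K$ and $\cT\models D\sqsubseteq C$.
This takes polynomial time by Proposition~\ref{prop:known}.
Every model of $\cO$ satisfies $\cT$ once $s$ is interpreted as the full relation.

Conversely, let $\cT$ be consistent. A disjoint union of countermodels gives a model $\I$ of $\cT$ such that, for each conditional, $D^\I\subseteq C^\I$ only if $\cT\models D\sqsubseteq C$.
Let $\cF$ consist of all non-empty subsets of $\Delta^\I$, and give $X\in\cF$ the weight $M^{|X|}$.
By Fact~\ref{fact:subsets}, $\I_\cF\models\cT$. It remains to check the conditionals with $\inf K=0<\sup K$ and $D^\I\ne\emptyset$.
If $D^\I\subseteq C^\I$, the ratio is $1$, and $1\in K$ by the construction of $\cT$.
Otherwise all members of $(C\sqcap D)^{\I_\cF}$ are proper subsets of $D^\I$, so the ratio is at most $|\cF|/M$. It is positive if $0\notin K$, and hence lies in $K$ for large $M$.
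\end{proof}

\subsection{The non-rigid case}

Call a weighted model \emph{loose} if no conditional $(C\mid D)K$ has a ratio that lies in $(0,1)$ and is the minimum of $K$.
We show that loose models can be made small, and then that all models can be made loose when $\cS$ is not rigid.

\begin{lemma}\label{lem:small}
If $\cO$ has a loose model, then it has a weighted model with at most $2|\sub(\cO)|$ elements.
\end{lemma}
\begin{proof}
Let $(\I,\mu)$ be loose. We first move the ratios away from the upper endpoints.
In the direct product we have $C^{\I\times\I}=C^\I\times C^\I$ for every \EL{} concept $C$.
Form the disjoint union of $\I$ and $\I\times\I$, giving $(d,d')$ the weight $\varepsilon\mu(d)\mu(d')$. It satisfies the GCIs of $\cO$, and a ratio $x/y$ turns into
\[
\frac{x}{y}\cdot\frac{1+\varepsilon x}{1+\varepsilon y}.
\]
Ratios $0$ and $1$ are unchanged, and all others decrease slightly.
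Taking $\varepsilon$ small, we may thus assume that in $(\I,\mu)$ every ratio in $(0,1)$ lies in the interior of its interval.

The vector $(\mu(C))_{C\in\sub(\cO)}$ is a positive combination of the membership vectors of the elements.
By Carath\'eodory's theorem for cones, it is a positive combination of at most $|\sub(\cO)|$ of them, belonging to elements $d_i$ and with coefficients $\nu_i$.
Let $\cF$ consist of the sets $\{d_i\}$ and the non-empty sets $C^\I$ with $C\in\sub(\cO)$. Give $\{d_i\}$ the weight $\nu_i$, and all other members of $\cF$ the weight $\varepsilon'$.
By Fact~\ref{fact:subsets}, $\I_\cF$ satisfies the GCIs, and ratios that are undefined, $0$ or $1$ stay so.
The other ratios converge to their old values as $\varepsilon'\to0$. So for small $\varepsilon'$ they lie in their intervals.
\end{proof}

A \emph{derivation} of $\R$ is an additive map $\delta\colon\R\to\R$ with $\delta(xy)=x\delta(y)+y\delta(x)$. It vanishes on $\Q$.
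As the characteristic is zero, every real-valued derivation of a subring of $\R$ extends to $\R$~\cite[Chapter~VIII, \S5]{Lan02}.

\begin{lemma}\label{lem:der}
$\cS$ is not rigid iff some derivation $\delta$ of $\R$ is positive on all lower thresholds and non-positive on all upper thresholds.
\end{lemma}
\begin{proof}
If $P(p)=0$, then $\sum_i\frac{\partial P}{\partial x_i}(p)\,\delta(p_i)=0$ for every derivation. So such a $\delta$ rules out rigidity.

Conversely, suppose that there is no such $\delta$. The vectors $(\delta(p_1),\dots,\delta(p_m))$, for all derivations $\delta$, form a linear subspace $W\subseteq\R^m$.
No vector of $W$ is $\ge1$ at all lower indices and $\le0$ at all upper ones.
By Farkas' lemma there is $g\perp W$ with $\sigma_ig_i\ge0$ for all $i$, and with $g_i>0$ for some lower index $i$.
Let $H$ be the support of $g$. Let $U\subseteq\R^H$ be the real span of the gradients $\nabla P(p)$, over all $P\in\Q[x_i:i\in H]$ that vanish at $p$.

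If $v\in\R^H$ is orthogonal to $U$, then $Q(p)\mapsto\langle\nabla Q(p),v\rangle$ is a well-defined derivation of $\Q[p_i:i\in H]$ that sends $p_i$ to $v_i$.
It extends to $\R$, so $\langle g|_H,v\rangle=0$.
Hence $g|_H\in U$, say $g|_H=\sum_j\alpha_j\nabla P_j(p)$.
No entry of $g|_H$ is zero. So for rationals $\alpha_j'$ close to $\alpha_j$, the gradient of $\sum_j\alpha_j'P_j$ has the same signs, and this polynomial witnesses rigidity.
\end{proof}

\begin{lemma}\label{lem:loose}
If $\cS$ is not rigid, then every $\SEL(\cS)$ ontology with a weighted model has a loose model.
\end{lemma}
\begin{proof}
Let $(\I,\mu)$ be a model and let $\delta$ be as in Lemma~\ref{lem:der}. Put $\mu'(d):=\mu(d)+\varepsilon\,\delta(\mu(d))$, which is positive for small $\varepsilon>0$.
Consider a conditional $(C\mid D)K$ with ratio $\rho$. Applying $\delta$ to $\mu(C\sqcap D)=\rho\,\mu(D)$ gives
\[
\mu'(C\sqcap D)-\rho\,\mu'(D)=\varepsilon\,\mu(D)\,\delta(\rho).
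\]
So the ratio moves slightly in the direction of the sign of $\delta(\rho)$.
If $\rho\in\{0,1\}$, it does not move. If $\rho$ is in the interior of $K$, it stays there.
In the remaining cases $\rho$ is a threshold, and $K\neq\{\rho\}$ because no number is both a lower and an upper threshold.
If $\rho=\min K$, the ratio moves into the interior. If $\rho=\max K$, it stays put or moves into the interior.
Thus $(\I,\mu')$ is a loose model for small $\varepsilon$.
\end{proof}

The upper bound in (ii) follows. We guess an interpretation of the size given by Lemma~\ref{lem:small} and check the GCIs.
Its weights must satisfy $\mu(d)>0$ for all $d$, and~\eqref{eq:lin} for all conditionals with $D^\I\ne\emptyset$.
We guess them in the form given by Fact~\ref{fact:lp} and verify them with $\Sign(\cS)$.

For the lower bound we use the PCP theorem, which spares us from computing any digits of the endpoints.
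It provides a constant $\eta>0$ and a polynomial-time reduction from SAT to 3-CNF formulae with the following property~\cite{ALMSS98}. Positive instances yield satisfiable formulae, and negative ones yield formulae in which every assignment falsifies at least a fraction $\eta$ of the clauses.

\begin{lemma}\label{lem:NPhard}
In case (ii), weighted consistency is \NP-hard.
\end{lemma}
\begin{proof}
Let $K\in\cS$ have infimum $k\in(0,1)$. It is not a single point, since otherwise a polynomial $x_i-x_j$ would witness rigidity.
Fix a rational $\beta=a/b\in K$, with $\beta<1$, so close to $k$ that $(1-\eta)\beta+\eta\beta^2<k$.
For $j\in\{1,2,3\}$ and $u\in\Z_b$, define the \emph{slab} $S_{j,u}:=\{z\in\Z_b^3: z_j-u\in\{0,\dots,a-1\}\}$ of \emph{direction} $j$.
A slab has $\beta b^3$ points, and slabs of different directions share $\beta^2b^3$ points.
Call $T\subseteq\Z_b^3$ \emph{large} if $|T|>\beta^2b^3$. A large set lies in slabs of at most one direction.

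Given a formula, take a concept name $L_\ell$ for every literal $\ell$, and $X_{c,z}$ for every clause $c$ and $z\in\Z_b^3$.
The ontology contains all conditionals $(X_{c,z}\mid\top)K$, and $L_x\sqcap L_{\neg x}\sqsubseteq\bot$ for every variable $x$.
For every clause $c$ and large $T$, it also contains a GCI whose left-hand side is the conjunction of the $X_{c,z}$ with $z\in T$.
The right-hand side is $L_\ell$ if $T$ lies in a slab of direction $j$ and $\ell$ is the $j$-th literal of $c$. It is $\bot$ if $T$ lies in no slab.
As $b$ is a constant, the construction is polynomial.

Given a satisfying assignment, let $j(c)$ be the position of a true literal of $c$.
Take the domain $\Z_b$ with unit weights, and put $u$ into $X_{c,z}$ iff $z\in S_{j(c),u}$. Let $L_\ell$ be the whole domain if $\ell$ is true, and empty otherwise.
The GCIs hold and all ratios are $\beta$.

Now suppose that the formula comes from a negative instance, and let $d$ be an element of a model.
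Each set $T_c=\{z: d\in X_{c,z}^\I\}$ has at most $\beta b^3$ points.
The literals $\ell$ with $d\in L_\ell^\I$ extend to an assignment, which satisfies every clause $c$ with large $T_c$.
So $d$ belongs to at most a fraction $(1-\eta)\beta+\eta\beta^2<k$ of the concepts $X_{c,z}$.
Averaging over $d$ shows that some ratio is below $k$, a contradiction.
\end{proof}

\subsection{The rigid case}

The upper bound in (iii) is type elimination combined with linear inequalities, in the manner of~\cite{LS10,BE17}. We include it because our intervals need be neither rational nor closed.

\begin{lemma}\label{lem:exp}
For every $\cS$, weighted consistency is decidable in exponential time with queries of polynomial length to $\Sign(\cS)$.
\end{lemma}
\begin{proof}
A \emph{type} is a subset of $\sub(\cO)$ that contains $\top$, respects the GCIs, and contains a conjunction from $\sub(\cO)$ iff it contains both conjuncts.
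Write $t\to_r t'$ if $E\in t'$ implies $\exists r.E\in t$, for all $\exists r.E\in\sub(\cO)$.
Start with the set $\Theta$ of all types. Repeatedly delete a type $t$ if one of the following holds.
\begin{itemize}
\item For some $\exists r.E\in t$ there is no $t'\in\Theta$ with $E\in t'$ and $t\to_rt'$.
\item No non-negative weighting of $\Theta$ gives $t$ positive weight, satisfies all inequalities~\eqref{eq:lin} non-strictly, and satisfies strictly the strict ones of those conditionals that have $D\in t$.
\end{itemize}
By Fact~\ref{fact:lp}, the second condition can be tested by exhaustive search within the stated resources.
A type realised in a model is never deleted.
If the final $\Theta$ is non-empty, take it as the domain, put $t$ into $A$ iff $A\in t$, and interpret $r$ by $\to_r$.
By induction, $t$ is an instance of $C\in\sub(\cO)$ iff $C\in t$.
The sum of the weightings found for the surviving types makes this a model.
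\end{proof}

We turn to the lower bound. Its overall shape is that of~\cite{Bed21}: an \ELneg{} ontology $\cO$ is mapped to $\Ored=\Ocorr\cup\Otr$, where $\Ocorr$ provides a disjunction and $\Otr$ translates $\cO$.
The difficulty lies in $\Ocorr$.
We shall take a finite weighted set $\Omega$, name all of its subsets, and record their intersections and some of their ratios.
Without negation, an element of a model may behave like a whole subset of $\Omega$ rather than like one point.
We exclude this, inside a designated concept, by averaging the conditionals so that points contribute zero and larger subsets contribute negatively.
The next two statements produce coefficients for this average.

Let $\mathrm{mult}\colon\R\otimes_\Q\R\to\R$ be the ring homomorphism that sends $a\otimes b$ to $ab$.

\begin{fact}\label{fact:pos}
If $\mathrm{mult}(z)>0$, then $z$ is a non-empty finite sum of tensors $\lambda\otimes\zeta$ with $\lambda,\zeta>0$.
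\end{fact}
\begin{proof}
Write $z=\sum_ia_i\otimes b_i$ with all $a_i\ne0$. Choose rationals $\beta_i$ with $a_i(b_i-\beta_i)>0$, so close to $b_i$ that $\sum_ia_i\beta_i>0$.
Then $z=\sum_i|a_i|\otimes|b_i-\beta_i|+(\sum_ia_i\beta_i)\otimes1$.
\end{proof}

Inequalities between vectors are meant coordinatewise.

\begin{lemma}[Balance lemma]\label{lem:balance}
Let $\cS$ be rigid. Then there are a vector $w\in\R^h$ with positive entries, numbers $\theta,\kappa\in(0,1]$, and finitely many tuples $(q_t,s_t,\lambda_t,c_t,d_t)$, indexed by $t=0,1,\dots$, with the following properties.
Each $q_t$ is a threshold with sign $s_t$, and $s_0=+1$. Each $\lambda_t$ is a positive real, and $c_t\le d_t$ are vectors of $h$ positive integers. Moreover:
\begin{enumerate}[(a)]
\item $\langle c_t,w\rangle=q_t\langle d_t,w\rangle$ for all $t$;
\item $\sum_ts_t\lambda_t(c_t-q_td_t)=0$;
\item $c_0\le\theta d_0$, $d_t\le\kappa d_0$ for all $t\ge1$, and $\gamma:=\lambda_0(q_0-\theta^2)-\kappa^2\sum_{t\ge1}\lambda_t>0$.
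\end{enumerate}
\end{lemma}
\begin{proof}
Let $H$ and $P$ witness rigidity. Changing one variable at a time, we can write
\[
P(y)-P(x)=\sum_{i\in H}Q_i(x,y)(y_i-x_i)
\]
with rational polynomials $Q_i$ that satisfy $Q_i(x,x)=\frac{\partial P}{\partial x_i}(x)$.
Substitute $x_i:=p_i\otimes1$ and $y_i:=1\otimes p_i$ in the ring $\R\otimes_\Q\R$. The left-hand side vanishes.
The element $\sigma_iQ_i(x,y)$ is sent by $\mathrm{mult}$ to $\sigma_i\frac{\partial P}{\partial x_i}(p)>0$, so Fact~\ref{fact:pos} applies to it.
Expanding, we obtain
\begin{equation}\label{eq:tensor}
\sum_ts_t\bigl(\lambda_t\otimes q_t\zeta_t-\lambda_tq_t\otimes\zeta_t\bigr)=0,
\end{equation}
where $\lambda_t,\zeta_t>0$ and $q_t$ is a threshold with sign $s_t$. Some $s_t$ is $+1$, and we give it the index $0$.

Let $V$ be the $\Q$-span of all $\zeta_t$ and $q_t\zeta_t$, and view a basis of $V$ as a point of $\R^{\dim V}$.
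This point is a convex combination, with positive coefficients $w_1,\dots,w_h$, of rational points as close to it as we wish.
The $j$-th rational point defines a $\Q$-linear map $\varphi_j\colon V\to\Q$, and $\sum_jw_j\varphi_j(v)=v$ for all $v\in V$.
Since $0<q_t<\sqrt{q_t}$, taking the points close enough ensures that
\begin{equation}\label{eq:close}
0<\varphi_j(q_t\zeta_t)<\sqrt{q_t}\,\varphi_j(\zeta_t)\qquad\text{for all }j,t.
\end{equation}
With a common denominator $N$, put $c_t:=N(\varphi_j(q_t\zeta_t))_j$ and $d_t:=N(\varphi_j(\zeta_t))_j$.
Then $c_t\le d_t$, and both sides of (a) equal $Nq_t\zeta_t$.
Extend $\varphi_j$ linearly to $\R$ and apply the map $a\otimes b\mapsto a\varphi_j(b)$ to~\eqref{eq:tensor}. This gives the $j$-th coordinate of (b).

By~\eqref{eq:close} there is $\theta<\sqrt{q_0}$ with $c_0\le\theta d_0$. Choose any $\kappa>0$ with $d_t\le\kappa d_0$ for all $t\ge1$.
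For a positive integer $M$, replace $(\lambda_0,c_0,d_0,\kappa)$ by $(\lambda_0/M,Mc_0,Md_0,\kappa/M)$.
This preserves (a), (b) and the two vector inequalities in (c).
The positive term of $\gamma$ is divided by $M$ and the negative one by $M^2$. So for large $M$ we have $\gamma>0$ and $\kappa\le1$.
\end{proof}

For the threshold $0.5$ a single tuple with $c_0=1$ and $d_0=2$ will do, and the construction below becomes the two halves of~\cite{PP17,Bed21}.
For the threshold $q=1/\sqrt2$, conditions (a) and (b) hold with $w=(1,\sqrt2)$, $d_0=(6,4)$, $c_0=d_1=(4,3)$, $c_1=(3,2)$, $\lambda_0=q$ and $\lambda_1=1$.

We now define $\Ocorr$. Let $n$ be the largest entry of $d_0$, which bounds the entries of all $d_t$.
Let $\Omega$ consist of $h$ blocks of $n$ points, where every point of the $j$-th block has weight $w_j$.
The \emph{profile} of $X\subseteq\Omega$ is the vector of the sizes of its intersections with the blocks.
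For each $t$, pick $K_t\in\cS$ whose minimum (if $s_t=+1$) or maximum (if $s_t=-1$) is $q_t$.
The ontology $\Ocorr$ has a concept name $A_X$ for each $X\subseteq\Omega$. It consists of the GCIs
\[
\top\sqsubseteq A_\Omega,\qquad A_\emptyset\sqsubseteq\bot,\qquad A_X\sqcap A_Y\sqsubseteq A_{X\cap Y},\qquad A_{X\cap Y}\sqsubseteq A_Y\qquad(X,Y\subseteq\Omega),
\]
and of the conditionals $(A_X\mid A_Y)K_t$ for all $t$ and all $X\subseteq Y$ with profiles $c_t$ and $d_t$, respectively.
It depends on $\cS$ only. Condition (a) gives the following.

\begin{fact}\label{fact:omega}
The weighted set $\Omega$, with each $A_X$ interpreted as $X$, is a model of $\Ocorr$.
\end{fact}

Fix $Z\subseteq\Omega$ with profile $d_0$. By (c) we have $\theta<1$, so $Z$ has at least two points. Split it into non-empty parts $Z_+$ and $Z_-$.

Let $\cO$ be an \ELneg{} ontology that uses none of the names $A_X$.
For each concept name $B$ of $\cO$, take a fresh concept name $B_-$ and a fresh role name $r_B$.
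The ontology $\Otr$ is obtained from $\cO$ by replacing each $\neg B$ with $B_-$ and adding, for every $B$,
\[
\top\sqsubseteq\exists r_B.A_Z,\qquad\exists r_B.A_{Z_+}\sqsubseteq B,\qquad\exists r_B.A_{Z_-}\sqsubseteq B_-,\qquad B\sqcap B_-\sqsubseteq\bot.
\]
Passing one disjunction along roles in this way is a familiar device for extensions of \EL; compare~\cite{BBL05,GJLS11}.
The ontology $\Ored:=\Ocorr\cup\Otr$ is computable from $\cO$ in polynomial time.

\subsection{Correctness of the reduction}

\begin{lemma}[Covering lemma]\label{lem:cover}
Every weighted model $(\J,\mu)$ of $\Ocorr$ satisfies $A_Z^\J\subseteq A_{Z_+}^\J\cup A_{Z_-}^\J$.
\end{lemma}
\begin{proof}
By the GCIs, every $e\in\Delta^\J$ has a non-empty \emph{trace} $\tau(e)\subseteq\Omega$ such that $e\in A_X^\J$ iff $\tau(e)\subseteq X$.
For a set $\tau$ with profile $(n_1,\dots,n_h)$, let $\pi_\tau(v)$ be the fraction of the sets with profile $v$ that contain $\tau$. Thus
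\[
\pi_\tau(v)=\prod_{j=1}^h\ \prod_{i=0}^{n_j-1}\frac{v_j-i}{n-i}.
\]
For profiles $u,v$ and $0<\alpha\le1$ we have
\begin{equation}\label{eq:shrink}
u\le\alpha v\quad\Longrightarrow\quad\pi_\tau(u)\le\alpha^{|\tau|}\,\pi_\tau(v).
\end{equation}
Indeed, either $\pi_\tau(u)=0$, or all of its factors satisfy $0<u_j-i\le\alpha(v_j-i)$.

Each conditional $(A_X\mid A_Y)K_t$ implies $s_t\bigl(\mu(A_X)-q_t\mu(A_Y)\bigr)\ge0$, also when $A_Y$ is empty.
Average this over all pairs $X\subseteq Y$ with profiles $c_t,d_t$. By symmetry, each of $X$ and $Y$ is uniformly distributed among the sets with its profile.
Multiplying by $\lambda_t$ and summing over $t$, we get
\begin{equation}\label{eq:avg}
\sum_{e\in\Delta^\J}\mu(e)f(\tau(e))\ge0,\qquad\text{where}\quad f(\tau):=\sum_ts_t\lambda_t\bigl(\pi_\tau(c_t)-q_t\pi_\tau(d_t)\bigr).
\end{equation}
If $\tau$ is a single point of the $j$-th block, then $\pi_\tau(v)=v_j/n$, so $f(\tau)=0$ by (b).

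Now let $|\tau|\ge2$. By (c) and~\eqref{eq:shrink}, the summand of $f(\tau)$ with $t=0$ is at most $-\lambda_0(q_0-\theta^2)\pi_\tau(d_0)$.
For $t\ge1$, both $\pi_\tau(c_t)$ and $q_t\pi_\tau(d_t)$ lie between $0$ and $\pi_\tau(d_t)\le\kappa^2\pi_\tau(d_0)$. So the $t$-th summand is at most $\lambda_t\kappa^2\pi_\tau(d_0)$.
Altogether, $f(\tau)\le-\gamma\,\pi_\tau(d_0)\le0$.

All weights are positive, so~\eqref{eq:avg} forces $f(\tau(e))=0$ for every $e$.
If $e\in A_Z^\J$, then $\tau(e)\subseteq Z$ and hence $\pi_{\tau(e)}(d_0)>0$.
Therefore $\tau(e)$ is a single point, which lies in $Z_+$ or in $Z_-$.
\end{proof}

\begin{lemma}\label{lem:red}
$\Ored$ has a weighted model iff $\cO$ is consistent.
\end{lemma}
\begin{proof}
In a model of $\Ored$, every element has an $r_B$-successor in $A_Z$. By Lemma~\ref{lem:cover}, the element therefore belongs to $B$ or to $B_-$.
These concepts are disjoint, so $B_-$ is the complement of $B$. The same interpretation thus satisfies $\cO$.

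Conversely, let $\I\models\cO$. We define $\J$ on the domain $\Delta^\I\times\Omega$, where $(d,\omega)$ has the weight of $\omega$.
Put $A_X^\J:=\Delta^\I\times X$. Then $\J$ satisfies $\Ocorr$ by Fact~\ref{fact:omega}.
Put $B^\J:=B^\I\times\Omega$, and let $B_-^\J$ be its complement.
For each role $r$ of $\cO$, connect $(d,\omega)$ to $(d',\omega)$ iff $(d,d')\in r^\I$.
By induction, the translation of a concept $C$ of $\cO$ has the extension $C^\I\times\Omega$, so the translated GCIs hold.
Finally, fix $\omega_+\in Z_+$ and $\omega_-\in Z_-$. Let the only $r_B$-successor of $(d,\omega)$ be $(d,\omega_+)$ if $d\in B^\I$, and $(d,\omega_-)$ otherwise.
This satisfies the remaining GCIs of $\Otr$.
\end{proof}

Lemma~\ref{lem:red} and Proposition~\ref{prop:known} give the lower bound in (iii). This completes the proof of Theorem~\ref{thm:main}.

\subsection{Back to counting}

Suppose that every interval contains a rational number. Let $\cS^\circ$ and $\cO^\circ$ arise from $\cS$ and $\cO$ by removing all irrational endpoints from the intervals.

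\begin{lemma}\label{lem:count}
$\cO$ has a counting model iff $\cO^\circ$ has a weighted model.
\end{lemma}
\begin{proof}
Ratios in a counting model are rational, which gives one direction.
For the other, fix a weighted model of $\cO^\circ$ and treat its weights as unknowns.
The non-strict inequalities~\eqref{eq:lin} have rational coefficients, and rational points are dense in the polyhedron that they define.
Hence there are positive rational weights that also satisfy the strict inequalities. Scale them to integers.
Replace each element by as many copies as its weight. Copies keep their concept names, and all copies of $d$ are $r$-connected to all copies of $d'$ whenever $d$ was $r$-connected to $d'$.
This preserves membership in concepts and gives a counting model of $\cO^\circ$, hence of $\cO$.
\end{proof}

The thresholds of $\cS^\circ$ are the rational thresholds of $\cS$. So $\cS^\circ$ is rigid iff $\cS$ has a rational lower threshold $p_i$, in which case $x_i-p_i$ is a witness.
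Passing to $\cS^\circ$ changes neither the endpoints nor which intervals contain $1$. Thus Theorem~\ref{thm:main}, applied to $\cS^\circ$, yields Theorem~\ref{thm:count}.

In the setting of Theorem~\ref{thm:strict}, the two semantics agree by Lemma~\ref{lem:count}, and every model is loose.
Lemma~\ref{lem:small} does not depend on the intervals being fixed. So we can guess an interpretation with at most $2|\sub(\cO)|$ elements and find its weights by linear programming.
Hardness is Lemma~\ref{lem:NPhard} for the set $\{(0.5,1],[0,0]\}$. This proves Theorem~\ref{thm:strict}.

\section{Conclusions}

We have classified the consistency problem for Statistical \EL{} over all finite sets of intervals.
Given disjointness, the role of $0.5$ in~\cite{Bed21} can be taken by any rational lower threshold under counting, and by any rigid set of intervals under real weights.
In all other cases the problem is in \NP\poly.

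Rigidity is a joint property of the endpoints. For a transcendental $k\in(0,0.5)$, the set $\{[k,2k]\}$ is rigid, whereas $\{[k,1-k]\}$ is not, as a derivation with $\delta(k)=1$ shows.
The criterion can also run into open problems of number theory. Consider the sets $\{[1/\pi,1/e]\}$ and $\{[1/\pi,1],[1/e,1],[0,0]\}$.
If $e$ and $\pi$ are algebraically independent, neither set is rigid.
Otherwise, a relation of least degree between $1/\pi$ and $1/e$ has two non-zero partial derivatives, and their signs make one of the sets rigid.
So, unless the polynomial hierarchy collapses, $e$ and $\pi$ are algebraically independent iff neither of these two weighted problems is \ExpTime-hard.

We have always allowed GCIs, and it would be interesting to know how the classification changes when only conditionals are available.
Another direction is to add ABoxes or nominals, since Lemma~\ref{lem:small} relies on disjoint unions and products.

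\end{document}
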